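\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\GB}{G_{\mathrm B}}
\newcommand{\GBn}{G_{\mathrm B}^{(n)}}
\newcommand{\HSI}{H_{\kappa,\mathrm B}^{\mathrm{SI}}}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Minimum-Sum Coloring Proof of the Graph-Entropy Bound for Non-Linear Function Computation Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-linear function computation broadcast (NFCB), a sender observes a finite-alphabet i.i.d.\ source and sends one message to $K$ users. Each user knows part of the source and wants a function of it. Malak, Kumar, and Deylam Salehi showed that K\"orner's entropy of the associated broadcast graph is an achievable rate. We give a short, self-contained, deterministic proof. The sender uses a proper coloring by positive integers whose expected value is least. Comparing it with one other coloring and applying Jensen's inequality twice proves the theorem, with zero error and an excess rate of $O(n^{-1}\log n)$ at blocklength $n$. This proof needs no random codebook, binning, typical sequences, or law of large numbers, and it does not invoke K\"orner's coding theorem. One further exchange argument shows that the same code achieves the side-information-assisted bound of the same authors, again with zero error.
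\end{abstract}

\begin{IEEEkeywords}
Function computation broadcast, characteristic graphs, graph entropy, minimum-sum coloring, zero-error source coding.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A server often has to deliver different functions of its data to users who already hold different parts of that data. Index coding~\cite{BBJK}, complementary delivery of functions~\cite{RaviDey}, and computation broadcast~\cite{SunJafar} are problems of this kind. Malak, Kumar, and Deylam Salehi~\cite{MKD} treat any number of users with arbitrary demands. They join two source values by an edge whenever some user must tell them apart and cannot do so from its side information. Their main result~\cite[Theorem~2]{MKD} is that K\"orner's entropy~\cite{Korner} of this \emph{broadcast graph} is an achievable rate. For two users with complementary side information, the bound appears in Ravi and Dey~\cite[Theorem~3]{RaviDey}. The purpose of this paper is to give a simpler proof.

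\subsection{The Graph-Entropy Bound and Known Proofs}
\label{sec:known}

Graph entropy is defined through a \emph{random} independent set containing the source, whereas a code is a \emph{partition} into independent sets. The difficulty lies in passing from the first to the second. One can quote K\"orner's coding theorem~\cite{Korner,AlonOrlitsky} for this step, but that theorem contains the whole difficulty. We recall three ways of carrying the step out.

\subsubsection{Typical Sequences}
The classical arguments~\cite{Korner,OrlitskyRoche} cover the typical source blocks by products of independent sets. The proofs in~\cite{MKD} also use typicality, together with random binning and K\"orner's theorem.

\subsubsection{First Match in a Random List}
The shortest earlier proof that we know comes from one-shot lossy compression. Such bounds go back to Posner and Rodemich~\cite{PosnerRodemich}; the argument we mean is that of Kostina, Polyanskiy, and Verd\'u~\cite{KPV} and Kostina~\cite[Theorem~1 and Appendix~B]{Kostina}. In graph terms it has four steps.
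\begin{enumerate}
\item[(1)] Use data processing to bound the mutual information from below in terms of the probabilities that a random independent set covers the individual vertices.
\item[(2)] Draw an infinite i.i.d.\ list of independent sets and send the index of the first one containing the source. Given the source, the index is geometric, and Jensen's inequality bounds its expected logarithm.
\item[(3)] Bound the entropy of the index in terms of its expected logarithm.
\item[(4)] Fix a list that is at least as good as the average one.
\end{enumerate}

\subsubsection{Greedy Coloring}
Cardinal, Fiorini, Joret, Jungers, and Munro~\cite[Theorem~2]{CFJJM} bound the entropy of a greedy coloring in terms of the graph entropy, for perfect graphs with the uniform distribution. Their proof builds a dual solution with a tunable exponent and uses the entropy-splitting theorem for perfect graphs. It is the closest deterministic argument known to us.

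\subsection{Contributions}
\label{sec:contributions}

The two rate bounds proved here are due to~\cite{MKD}. Our contribution is their proof.
\begin{itemize}
\item We prove~\cite[Theorem~2]{MKD} for every finite-alphabet i.i.d.\ source, every number of users, and all demands, with zero error (Theorem~\ref{theo:main}). The proof keeps step~(3) above. It replaces steps~(1), (2), and~(4) by one recoloring and one use of Jensen's inequality. The observation behind it is that a proper coloring $c$ of least expected value satisfies
\begin{align}
\label{eq:intro-key}
\sum_{x\in w}c(x)P(x)\leq 1\qquad\text{for every independent set } w,
\end{align}
since otherwise it would pay to move $w$ to the front of the color order.

\item Under the same assumptions, we show that the same code achieves the side-information-assisted rate of~\cite[Corollary~1]{MKD} with zero error (Corollary~\ref{cor:SI}). An exchange between two independent sets replaces covering and binning.
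\end{itemize}
The converse bounds and gap estimates of~\cite{MKD} are separate results and are not treated here.

Several ingredients are borrowed. Colorings of least sum were introduced by Kubicka and Schwenk~\cite{KubickaSchwenk}, and the same objective occurs in min-sum set cover~\cite{FLT} and in guessing subject to distortion~\cite{ArikanMerhav}. For complete graphs, \eqref{eq:intro-key} is the inequality underlying Wyner's bound~\cite{Wyner} (see Example~\ref{ex:complete}). Our form of step~(3) is the harmonic-sum estimate familiar from Ar{\i}kan's work on guessing~\cite{Arikan}. Inequality~\eqref{eq:intro-key} is elementary and may have been noticed before, but we know of no earlier proof of the graph-entropy bound based on it.

\subsection{Organization}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:achievability} contains the proofs. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

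{\bf Notation.} We write $[n]=\{1,\dots,n\}$. Entropy $H_q$ and mutual information $I_q$ are taken in base $q\geq2$, and $\ln$ is the natural logarithm. All graphs are finite and simple. The family of all independent sets of a graph $G$ is $\Gamma(G)$. A coloring is proper if adjacent vertices receive different colors.

\section{System Model}
\label{sec:model}

We use the model of~\cite{MKD}. The source $\X=(X_1,\dots,X_N)$ has an arbitrary distribution $P$ with support $\V\subseteq\mathbb F_q^N$. User $i\in[K]$ knows $\mathcal S_i=s_i(\X)\triangleq(X_j:j\in\mathcal A_i)$, where $\mathcal A_i\subseteq[N]$, and demands $f_i(\X)$. Our proofs use only that $\V$ is finite and that $s_i$ and $f_i$ are functions on $\V$.

The sender observes a block $\X^n=(\X_1,\dots,\X_n)$ of independent copies of $\X$. The maps $s_i^n$ and $f_i^n$ act on blocks coordinatewise. A code consists of a message $M_n=\psi_n(\X^n)$ and, for each user $i$, a decoder that estimates $f_i^n(\X^n)$ from $M_n$ and $s_i^n(\X^n)$. Let $P_{\mathrm e}^{(n)}$ be the probability that at least one estimate is wrong. A rate $R$ is \emph{achievable} if some sequence of codes satisfies
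\begin{align}
\limsup_{n\to\infty}\frac1nH_q(M_n)\leq R,\qquad \lim_{n\to\infty}P_{\mathrm e}^{(n)}=0 .
\end{align}
The infimum of the achievable rates is $R^*(K,N)$. Requiring $P_{\mathrm e}^{(n)}=0$ for all $n$ defines $R_0^*(K,N)$, so $R^*(K,N)\leq R_0^*(K,N)$.

\section{Achievability}
\label{sec:achievability}

We first define the graphs, their entropy, and the coloring that will serve as the encoder.

\begin{defi}[Broadcast graphs~\cite{MKD}]
The broadcast graph $\GB$ has vertex set $\V$, with $\x$ and $\widetilde\x$ adjacent when
\begin{align}
s_i(\x)=s_i(\widetilde\x)\quad\text{and}\quad f_i(\x)\neq f_i(\widetilde\x)\qquad\text{for some } i\in[K].
\end{align}
The block broadcast graph $\GBn$ is defined in the same way from $\V^n$, $s_i^n$, and $f_i^n$.
\end{defi}

\begin{defi}[Graph entropy~\cite{Korner}]
Let $Y$ be a random vertex of a graph $G$. A random set $W$, jointly distributed with $Y$, is admissible if $Y\in W\in\Gamma(G)$ almost surely. The graph entropy is
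\begin{align}
H_\kappa(G,Y)\triangleq\min_{W\ \mathrm{admissible}}I_q(Y;W).
\end{align}
\end{defi}

Allowing only maximal independent sets cannot lower this minimum, so our bounds also hold under that convention.

\begin{defi}[Minimum-sum coloring, cf.~\cite{KubickaSchwenk}]
Let $Y$ be a random vertex of $G$ whose support is the whole vertex set $\mathcal U$. A minimum-sum coloring is a proper coloring $c:\mathcal U\to\{1,2,\dots\}$ that minimizes $\E[c(Y)]$.
\end{defi}

Skipping a color is wasteful, since all higher colors could then be lowered by one. Hence a minimum-sum coloring exists, and its values are at most $|\mathcal U|$.

We can now state the main theorem.

\begin{theo}
\label{theo:main}
Consider any NFCB model as in Section~\ref{sec:model}. For $n\geq1$, let $c_n$ be a minimum-sum coloring of $\GBn$ under the distribution of $\X^n$. Every user can decode with zero error from $M_n=c_n(\X^n)$, and
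\begin{align}
\label{eq:main}
H_q(M_n)\leq nH_\kappa(\GB,\X)+\log_q\bigl(1+n\ln|\V|\bigr).
\end{align}
In particular, $H_\kappa(\GB,\X)$ is achievable, and
\begin{align}
\label{eq:main-rate}
R^*(K,N)\leq R_0^*(K,N)\leq H_\kappa(\GB,\X).
\end{align}
\end{theo}

The theorem rests on the following three facts about an arbitrary graph.

\begin{lem}
\label{lem:minsum}
Let $Y$ be a random vertex of $G$ whose support is the whole vertex set $\mathcal U$. Let $c$ be a minimum-sum coloring, and put $M=c(Y)$. Then, for every $w\in\Gamma(G)$ and every admissible $W$,
\begin{align}
\sum_{y\in w}c(y)P_Y(y)&\leq1, \label{eq:key}\\
\E[\log_qM]&\leq I_q(Y;W), \label{eq:log}\\
H_q(M)&\leq\E[\log_qM]+\log_q\bigl(1+\ln|\mathcal U|\bigr). \label{eq:harmonic}
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:minsum}]
Give color $1$ to the vertices of $w$, and add $1$ to the color of every other vertex. The new coloring $c'$ is proper, so
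\begin{align}
0\leq\E[c'(Y)]-\E[c(Y)]=1-\sum_{y\in w}c(y)P_Y(y).
\end{align}
This is~\eqref{eq:key}. Next,
\begin{align}
\label{eq:jensen}
\E[\log_qM]-I_q(Y;W)
=\E\left[\log_q\frac{c(Y)P_Y(Y)P_W(W)}{P_{Y,W}(Y,W)}\right]
\overset{(a)}{\leq}\log_q\sum_{w\in\Gamma(G)}P_W(w)\sum_{y\in w}c(y)P_Y(y)
\overset{(b)}{\leq}0,
\end{align}
where $(a)$ uses Jensen's inequality and $Y\in W$, and $(b)$ uses~\eqref{eq:key}. Finally, Jensen's inequality and $M\leq|\mathcal U|$ give
\begin{equation*}
H_q(M)-\E[\log_qM]=\E\left[\log_q\frac1{M\,P_M(M)}\right]\leq\log_q\sum_{m=1}^{|\mathcal U|}\frac1m\leq\log_q\bigl(1+\ln|\mathcal U|\bigr).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\emph{Decoding.} Two blocks of the same color are not adjacent in $\GBn$. If they also give user $i$ the same side information, they therefore give it the same demand. So $M_n$ and $s_i^n(\X^n)$ determine $f_i^n(\X^n)$.

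\emph{Rate.} Let $W$ attain $H_\kappa(\GB,\X)$, let $(\X_t,W_t)$, $t\in[n]$, be independent copies of $(\X,W)$, and put
\begin{align}
\label{eq:product}
W^{(n)}\triangleq W_1\times\dots\times W_n .
\end{align}
This set contains $\X^n$. It is independent in $\GBn$, because two blocks adjacent through user $i$ are adjacent in $\GB$ at any coordinate where their $f_i$-values differ. Moreover, $I_q(\X^n;W^{(n)})=nI_q(\X;W)$. Applying~\eqref{eq:log} and~\eqref{eq:harmonic} to $\GBn$, $\X^n$, and $W^{(n)}$ gives~\eqref{eq:main}. Dividing by $n$ and letting $n\to\infty$ gives~\eqref{eq:main-rate}.
\end{proof}

The proof of the main theorem is now complete. The rest of this section shows what else the same code provides. Since $c_n$ was chosen without reference to $W$, we may analyze it again with the side information taken into account.

\begin{cor}
\label{cor:SI}
In the setting of Theorem~\ref{theo:main}, define
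\begin{align}
\label{eq:HSI}
\HSI\triangleq\min_{W}\ \max_{i\in[K]}I_q(\X;W\mid\mathcal S_i),
\end{align}
where $W$ ranges over the admissible sets for $(\GB,\X)$. For a fixed model, the zero-error codes of Theorem~\ref{theo:main} satisfy $H_q(M_n)\leq n\HSI+O(\sqrt n)$. Consequently,
\begin{align}
\label{eq:SI-rate}
R^*(K,N)\leq R_0^*(K,N)\leq\HSI\leq H_\kappa(\GB,\X).
\end{align}
\end{cor}

The bound on $R^*(K,N)$ is~\cite[Corollary~1]{MKD}. Its zero-error form could also be deduced from an observation of Sun and Jafar~\cite[Theorem~1]{SunJafar}: the sender can foresee decoding errors and repair them. A randomized way to avoid binning is the Poisson matching lemma of Li and Anantharam~\cite{LiAnantharam}. The proof below uses neither. The idea of a threshold common to all users comes from correlated sampling~\cite{KleinbergTardos,Holenstein}.

\begin{proof}[Proof of Corollary~\ref{cor:SI}]
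We first take $n=1$ and any admissible $W$. Put $\mu(\x)=c_1(\x)P(\x)$, so that every independent set has $\mu$-weight at most $1$ by~\eqref{eq:key}. Let $C$ be an independent set of largest $\mu$-weight, and write $p_i(w,\x)=P_{W\mid\mathcal S_i}(w\mid s_i(\x))$.

\emph{Exchange.} For $w\in\Gamma(\GB)$ and $\tau>0$, let
\begin{align}
B=\Bigl\{\x\in w:\min_ip_i(w,\x)\geq\tau\Bigr\},\qquad
D=\Bigl\{\x\in C:\max_ip_i(w,\x)\geq\tau\Bigr\}.
\end{align}
If $\x\in B$ and $\widetilde\x\in C\setminus D$, then $p_i(w,\x)\geq\tau>p_i(w,\widetilde\x)$ for every $i$. Thus $s_i(\x)\neq s_i(\widetilde\x)$ for every $i$, so $\x$ and $\widetilde\x$ are distinct and non-adjacent. The disjoint union $B\cup(C\setminus D)$ is therefore independent, and the choice of $C$ forces $\mu(B)\leq\mu(D)$. Integrating over $\tau>0$ and summing over $w$ yields
\begin{align}
\label{eq:exchange}
\sum_w\sum_{\x\in w}\mu(\x)\min_ip_i(w,\x)
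\leq\sum_{\x\in C}\mu(\x)\sum_w\max_ip_i(w,\x)
\overset{(a)}{\leq}K\mu(C)\leq K,
\end{align}
where $(a)$ bounds the maximum over $i$ by the sum and uses $\sum_wp_i(w,\x)=1$.

Let $Z_i=\log_q\bigl(P_{W\mid\X}(W\mid\X)/p_i(W,\X)\bigr)$. This variable is almost surely finite. Its mean is $I_q(\X;W\mid\mathcal S_i)$, because $\mathcal S_i$ is a function of $\X$. Jensen's inequality and~\eqref{eq:exchange} give
\begin{align}
\label{eq:SI-oneshot}
\E[\log_qM_1]-\E\Bigl[\max_iZ_i\Bigr]
=\E\left[\log_q\frac{c_1(\X)\min_ip_i(W,\X)}{P_{W\mid\X}(W\mid\X)}\right]\leq\log_qK .
\end{align}

\emph{Blocks.} Let $W$ attain~\eqref{eq:HSI}, and let $\sigma_i^2$ be the variance of $Z_i$. The graph $\GBn$ is the broadcast graph of the source $\X^n$, so~\eqref{eq:SI-oneshot} applies to it with the product set~\eqref{eq:product}. Each $Z_i$ is then replaced by a sum $Z_i^{(n)}$ of $n$ independent copies of $Z_i$, and
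\begin{align}
\E\Bigl[\max_iZ_i^{(n)}\Bigr]\leq\max_i\E\bigl[Z_i^{(n)}\bigr]+\sum_{i=1}^K\E\Bigl|Z_i^{(n)}-\E\bigl[Z_i^{(n)}\bigr]\Bigr|\leq n\HSI+\sqrt n\sum_{i=1}^K\sigma_i .
\end{align}
Together with~\eqref{eq:harmonic}, this gives
\begin{align}
H_q(M_n)\leq n\HSI+\sqrt n\sum_{i=1}^K\sigma_i+\log_qK+\log_q\bigl(1+n\ln|\V|\bigr).
\end{align}
The last inequality in~\eqref{eq:SI-rate} holds because $I_q(\X;W\mid\mathcal S_i)=I_q(\X;W)-I_q(\mathcal S_i;W)$ for every $W$.
\end{proof}

We close the section with two other customary forms of the graph-entropy bound.

\begin{remark}[Fixed-length messages]
Take $(\X_t,W_t)$ as in the proof of Theorem~\ref{theo:main}, and let $T_n=\sum_{t=1}^n\log_q\bigl(P_{W\mid\X}(W_t\mid\X_t)/P_W(W_t)\bigr)$. The double sum in~\eqref{eq:jensen}, written for blocks, shows that $\E[M_nq^{-T_n}]\leq1$. For $0<\delta<R-H_\kappa(\GB,\X)$, Markov's inequality and the weak law of large numbers give
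\begin{align}
\mathbb P\bigl(M_n>q^{nR}\bigr)\leq q^{-n\delta}+\mathbb P\bigl(T_n>n(R-\delta)\bigr)\longrightarrow0 .
\end{align}
Sending $\min\{M_n,\lfloor q^{nR}\rfloor\}$ thus gives a code with at most $q^{nR}$ messages and vanishing error.
\end{remark}

\begin{remark}[K\"orner's theorem]
In the OR power $G^{\dot\vee n}$ of a graph $G$, two blocks are adjacent when they are adjacent in some coordinate. Products of independent sets are independent there too. For a random vertex $Y$ of full support and an i.i.d.\ block $Y^n$, Lemma~\ref{lem:minsum} therefore gives a proper coloring of $G^{\dot\vee n}$ with entropy at most $nH_\kappa(G,Y)+O(\log n)$. The usual converse matches this. Let $M$ be the color of $Y^n$ in any proper coloring, and let $W_t$ be the projection of its color class onto coordinate $t$. Then $W_t$ is admissible for $Y_t$, and
\begin{align}
H_q(M)\geq\sum_{t=1}^nI_q(Y_t;M)\geq\sum_{t=1}^nI_q(Y_t;W_t)\geq nH_\kappa(G,Y).
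\end{align}
Hence the least entropy of a proper coloring of $G^{\dot\vee n}$, divided by $n$, tends to $H_\kappa(G,Y)$. This is the form of K\"orner's theorem~\cite{Korner,AlonOrlitsky} quoted in~\cite{MKD}.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example identifies the classical case of Lemma~\ref{lem:minsum}. The second exhibits a minimum-sum coloring of a three-user broadcast graph.

\begin{ex}[Lossless compression]
\label{ex:complete}
If a user without side information demands $\X$, then $\GB$ is complete. A minimum-sum coloring numbers the source values in order of decreasing probability $P_1\geq P_2\geq\cdots$. The nonempty independent sets are singletons, so~\eqref{eq:key} reads $mP_m\leq1$. Inequality~\eqref{eq:log} becomes Wyner's bound $\sum_mP_m\log_qm\leq H_q(\X)$~\cite{Wyner}.
\end{ex}

\begin{ex}[Three Boolean demands]
As in~\cite[Example~1]{MKD}, let $\X$ be uniform on $\mathbb F_2^3$, let $\mathcal S_i=X_i$, and let
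\begin{align}
f_1=X_1\wedge X_2\wedge X_3,\qquad f_2=X_1\vee X_2\vee X_3,\qquad f_3=X_1\wedge(X_2\vee X_3).
\end{align}
Assign colors $1$, $2$, and $3$ to the independent sets $\{001,010,011,100\}$, $\{000,111\}$, and $\{101,110\}$, respectively. The colors of the eight vertices sum to $14$. This is optimal, because each of the disjoint triangles $\{000,100,110\}$ and $\{001,101,111\}$ costs at least $1+2+3$, and the other two vertices cost at least $1$ each. An independent set meets each triangle at most once, so its colors sum to at most $3+3+1+1=8$, in agreement with~\eqref{eq:key}. The message has entropy $1.5$ bits.
\end{ex}

\section{Conclusion}
\label{sec:conclusion}

For finite-alphabet i.i.d.\ sources, the graph-entropy bound for NFCB follows from one property of a minimum-sum coloring: it cannot be improved by moving an independent set to the front. The same coloring achieves the side-information-assisted bound. Like the random coding proofs, the argument shows that a good code exists but does not construct one efficiently. It remains to identify classes of demands for which a coloring of $\GBn$ satisfying~\eqref{eq:key} has an explicit description.

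\end{document}
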